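# Explaining Acyclic Conjunctive Queries in Time Linear in the Data, Despite Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A *minimal support* of a Boolean query in a database is an inclusion-minimal set of facts satisfying the query, and a fact is *relevant* if it lies in one. Bienvenu, Figueira and Lafourcade showed that self-joins make relevance harder than evaluation in combined complexity, and left its parameterized complexity open. We prove that for every fixed union of acyclic conjunctive queries, with arbitrary self-joins, **all** relevant facts can be computed in time linear in the database. After the same preprocessing, the minimal supports containing any given fact can be enumerated with constant delay and sampled uniformly in expected constant time. Their number can be approximated in expected time independent of the database. This holds although minimal supports of acyclic queries can have arbitrarily large treewidth, and finding a smallest one is W[1]-hard. For cyclic queries, the preprocessing matches the fractional hypertree width and submodular width bounds known for evaluation. Under standard hypotheses, we obtain dichotomies for linear time and for fixed-parameter tractability, with the same boundaries as for evaluation. The linear-time algorithm and the parameterized dichotomy extend to Horn DL-Lite ontologies over consistent data.

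## 1 Introduction

Several approaches to explaining query answers rest on the minimal sets of facts from which an answer follows. These *minimal supports* form the minimal witness basis of why-provenance (Buneman, Khanna, and Tan 2001), and they serve as explanations for ontology-mediated queries (Ceylan et al. 2019). The facts occurring in them are called *relevant*. When every fact may be removed, they are the actual causes of Meliou et al. (2010). Weighted counts of minimal supports give Shapley values that measure the contribution of each fact (Bienvenu, Figueira, and Lafourcade 2025).

For a fixed conjunctive query (CQ), these objects can be computed by listing all homomorphisms, in polynomial time with a degree that grows with the query. In combined complexity, relevance is $\Sigma^p_2$-complete (Vaicenavičius 2020). Bienvenu, Figueira, and Lafourcade (2026), whose paper is our starting point, proved that it is NP-hard already for chain CQs. They also showed that it is no harder than evaluation when the *self-join width* is bounded, and obtained a counterpart for $\mathsf{DL\text{-}Lite}_{\mathcal R}$ by bounding the *interaction width*. They asked whether such bounds are necessary, proposed a parameterized study, and raised the case of ontologies with conjunction.

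The obstacle is that minimal supports do not inherit the structure of the query. A chain can fold into a cycle, and a forest of stars can fold into a clique. Acyclic queries with inequalities are fixed-parameter tractable (Papadimitriou and Yannakakis 1999; Bagan, Durand, and Grandjean 2007), which takes care of supports of acyclic shape. But treating each shape separately would require detecting cliques.

**Contributions.** We show that the shapes become easy when they are treated together. Our main result (Theorem 4.1) takes the intermediate tables that a decomposition-based evaluator computes for a union of CQs (UCQ). In linear time, it turns them into a *support index*. The index lists all relevant facts. For any fact, it enumerates, samples and approximately counts the minimal supports containing that fact, at a cost per output that is independent of the data. Self-joins are unrestricted, and they affect only a factor that depends on the query. Unless P = NP, that factor cannot be polynomial, because of the hardness result for chains.

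Combined with known lower bounds for evaluation, this gives the classifications in Table 1. In particular, if FPT ≠ W[1], relevance for a recursively enumerable class of CQs of bounded arity is fixed-parameter tractable exactly when the cores have bounded treewidth. We also treat Horn DL-Lite with role inclusions over consistent ABoxes, with no bound on interaction width (Theorem 6.1).

| Reduced form of the UCQs | Evaluation (known) | Support index (new) |
|---|---|---|
| acyclic | $O(N)$ | $O(N)$ |
| not acyclic | not $O(N)$ † | not $O(N)$ † |
| fractional hypertree width $\le w$ | $O(N^w)$ | $O(N^w)$ |
| submodular width $\le w$ | $\tilde O(N^w)$ | $\tilde O(N^w)$ |
| unbounded submodular width | not FPT ‡ | not FPT ‡ |

*Table 1: Time on databases of size $N$, for $w\ge1$, up to query-dependent factors. † Assuming sHyperclique. ‡ For recursively enumerable classes, assuming ETH, or just FPT ≠ W[1] if the arity is bounded.*

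The proof rests on one step that is applied recursively. Given a hard shape, we unfold it along a tree decomposition of the query. The result contains a tree-like shape that is again minimal. We then split the copies of the hard shape into two groups. The first group lies in a search space that is, fact by fact, at most a constant factor larger than the set of copies of the tree-like shape. In the second group, some variable has only constantly many possible values once a bag is fixed. That variable can be added to the bag at constant-factor cost, and we repeat.

Several ingredients come from earlier work. Carmeli and Kröll (2019) and Carmeli and Segoufin (2023) use easy query answers to pay for hard ones, under sufficient conditions on the query. Here the payment comes from a counting argument on the data, and it is available for every UCQ. Splitting instances by heavy values goes back to Alon, Yuster, and Zwick (1997) and Marx (2013). Lemma 4.4 adapts the representative sets of Monien (1985) and the shortcut pointers of Kazana and Segoufin (2013).

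**Organization.** Section 2 fixes notation. Section 3 defines the tasks and shows that some nearby tasks are hard. Section 4 proves the main theorem, Section 5 derives the dichotomies, and Section 6 adds ontologies. Section 7 discusses what remains open.

## 2 Preliminaries

**Queries.** A database $D$ is a finite set of facts, and $N$ denotes its size. A CQ is a finite non-empty set of relational atoms over variables and constants. It is Boolean unless stated otherwise. A UCQ $Q$ is a finite set of CQs, called its disjuncts. Maps on variables are extended by the identity on constants, and a homomorphism $h:q\to X$ into a set of atoms is such a map with $h(q)\subseteq X$. We write $X\models Q$ if some disjunct has a homomorphism to $X$.

A CQ is a *core* if all its endomorphisms are automorphisms. The *reduced form* $\mathrm{red}(Q)$ is obtained by replacing each disjunct by its core and removing redundant disjuncts, until no disjunct maps to another. It is equivalent to $Q$.

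**Complexity.** We use the RAM model of Carmeli and Kröll (2019), with logarithmic words, unit-cost arithmetic, and constant-time lookup tables indexed by tuples of bounded length. Memory may grow during enumeration. Randomized algorithms can draw uniformly random words.

Throughout, "constant" and $O(\cdot)$ allow factors computable from the query, and all algorithms are uniform in the query. The notation $\tilde O$ also hides a factor $\log^{O(1)}N$. In parameterized statements, the parameter is the size of the query, and the query is promised to belong to the class considered.

ETH is the Exponential Time Hypothesis. The hypothesis *sHyperclique* states that for no $\ell\ge3$ can an $\ell$-hyperclique in an $(\ell-1)$-uniform hypergraph be detected in time linear in the number of edges.

**Tree Decompositions.** A tree decomposition of $q$ is a tree $T$ with bags $B_t\subseteq\mathrm{vars}(q)$, such that the variables of each atom lie in a common bag and the nodes containing any given variable are connected. The CQ is *acyclic* if the bags can be taken to be the variable sets of its atoms. Treewidth, fractional hypertree width (Grohe and Marx 2014) and submodular width (Marx 2013) refer to the hypergraph formed by these variable sets. A UCQ is acyclic, or has width at most $w$, if this holds for every disjunct.

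**Tree Joins.** A *tree join* consists of a tree with bags $B_t$ satisfying the connectivity condition, and a table $\mathcal R_t$ of assignments $B_t\to\mathrm{const}(D)$ for each node. Its *solutions* are the assignments $\tau$ on $\bigcup_tB_t$ with $\tau|_{B_t}\in\mathcal R_t$ for all $t$. Its size is $\sum_t|\mathcal R_t|$. All our trees have $O(1)$ nodes.

A *tree cover* of $q$ over $D$ is a list of $O(1)$ tree joins, each built on a tree decomposition of $q$, such that every homomorphism $q\to D$ is a solution of at least one of them. The standard evaluation algorithms compute tree covers.

**Theorem 2.1** (Yannakakis 1981; Grohe and Marx 2014; Ngo et al. 2018; Abo Khamis, Ngo, and Suciu 2024). *Let $w\ge1$. A tree cover of $q$ over $D$ can be computed in time $O(N)$ if $q$ is acyclic, $O(N^w)$ if $q$ has fractional hypertree width at most $w$, and $\tilde O(N^w)$ if $q$ has submodular width at most $w$.*

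In the first case the tables are the matches of the atoms, and in the second they are worst-case optimal joins. In the third, consider any choice of one bag from each of the finitely many non-redundant tree decompositions. PANDA computes tables for the chosen bags such that every homomorphism restricts into one of them. Taking unions over all choices gives a tree cover: a homomorphism missing a table in every decomposition would violate the guarantee for that choice of bags.

## 3 Explanation Problems

A *support* of $Q$ in $D$ is a set $S\subseteq D$ with $S\models Q$. Let $\mathsf{MS}(D)$ be the set of inclusion-minimal supports, and $\mathsf{MS}(D,f)$ the set of those containing $f$. The fact $f$ is *relevant* if $\mathsf{MS}(D,f)\ne\emptyset$. Note that $D\models Q$ iff some fact is relevant.

Fix a computable function $\omega$ from positive integers to positive rationals. The *score* of $f$ is
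$$\phi(f)=\sum_{S\in\mathsf{MS}(D,f)}\omega(|S|).$$
The choice $\omega=1$ counts minimal supports. The choice $\omega(s)=1/s$ gives the minimal-support Shapley value of Bienvenu, Figueira, and Lafourcade (2025).

**Definition 3.1.** A *support index* for $Q$ and $D$ is a data structure that provides the following.

- **(I1)** The list of all relevant facts and, for each fact $f$, a number $n(f)$ with $|\mathsf{MS}(D,f)|\le n(f)\le O(1)\cdot|\mathsf{MS}(D,f)|$.
- **(I2)** Enumeration of $\mathsf{MS}(D)$, and of $\mathsf{MS}(D,f)$ for any given $f$, with constant delay and no repetition.
- **(I3)** Exactly uniform samples from any of these sets that is non-empty, in expected constant time.
- **(I4)** Given $\varepsilon,\delta\in(0,1)$, an estimate of $|\mathsf{MS}(D)|$, or of any score $\phi(f)$, in expected time $O(\varepsilon^{-2}\log(2/\delta))$. With probability at least $1-\delta$, its relative error is at most $\varepsilon$.

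Small changes to these requirements make them hard even for acyclic queries.

**Proposition 3.2.**

1. *Given an acyclic CQ, a database and a number $s$, deciding whether there is a support with at most $s$ facts is W[1]-hard.*
2. *If $|\mathsf{MS}(D)|$ can be computed exactly in linear time for $R(x_1,x_2)\wedge R(x_2,x_3)\wedge R(x_3,x_4)$, then the triangles of a graph can be counted in linear time.*
3. *Relevance is W[1]-hard for unions of acyclic CQs with inequalities.*

*Proof.* (1) Let $q_n$ consist of the atoms $E_{ij}(x_i,y_{ij})$ and $E_{ij}(z_{ij},x_j)$ for $1\le i<j\le n$. This is a forest of stars. For a graph $G$, let $D_G$ interpret each $E_{ij}$ as the adjacency relation. Every support has at least one fact of each relation. A homomorphic image has exactly one of each iff $y_{ij}$ is identified with $x_j$ and $z_{ij}$ with $x_i$ for all $i<j$. So a support with at most $\binom n2$ facts exists iff $G$ has an $n$-clique.

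(2) Let $D$ contain $R((u,i),(v,i+1))$ for all adjacent vertices $u,v$ and all $i\in\mathbb Z_3$. Suppose $D$ has $p$ simple directed paths of length three and $t$ directed triangles. Then $|\mathsf{MS}(D)|=p+t$. The number of homomorphisms is $p+3t$, and it can be computed in linear time. These two numbers determine $t$, which is six times the number of triangles of the graph.

(3) Take the disjunct $q_n\wedge A(z)$. For all $i<j$, add the disjunct $E_{ij}(x,y)\wedge E_{ij}(x',y')\wedge x\ne x'$ and its variant with $y\ne y'$. In $D_G\cup\{A(c)\}$, a minimal support containing $A(c)$ cannot contain two $E_{ij}$-facts. By the proof of (1), $A(c)$ is relevant iff $G$ has an $n$-clique. ∎

The cliques in (1) are minimal supports, so a support index for $q_n$ must enumerate them along with all the others.

## 4 Minimal Supports for Unions of Conjunctive Queries

**Theorem 4.1.** *Let $Q$ be a UCQ. Given $D$ and tree covers of the disjuncts of $Q$ over $D$, of total size $M$, a support index can be built deterministically in time $O(N+M)$.*

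Equivalent queries have the same minimal supports, so Theorem 2.1 gives the following.

**Corollary 4.2.** *Let $w\ge1$. A support index for a UCQ $Q$ can be built in time*

- *$O(N)$ if $\mathrm{red}(Q)$ is acyclic, and in particular if $Q$ is;*
- *$O(N^w)$ if $Q$ or $\mathrm{red}(Q)$ has fractional hypertree width at most $w$;*
- *$\tilde O(N^w)$ if $Q$ or $\mathrm{red}(Q)$ has submodular width at most $w$.*

For the proof of Theorem 4.1, fix $Q$. Let $C$ be its set of constants, and let $k\ge1$ bound the numbers of variables and atoms of each disjunct.

### 4.1 Minimal Patterns

A *pattern* is a CQ whose constants lie in $C$. It is *minimal* if it satisfies $Q$ and no proper subset does. An assignment is *generic* if it is injective and takes no value in $C$. An *embedding* of a pattern $P$ is a generic assignment on $\mathrm{vars}(P)$ that is a homomorphism $P\to D$.

**Lemma 4.3.**

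1. *If $P$ is a minimal pattern, $P'\models Q$, and $\pi:P'\to P$ is a homomorphism, then $\pi(P')=P$.*
2. *Minimal patterns have at most $k$ variables and $k$ atoms. Up to renaming variables, they form a finite list computable from $Q$.*
3. *The minimal supports in $D$ are exactly the images of embeddings of minimal patterns.*

*Proof.* For (1), the set $\pi(P')\subseteq P$ satisfies $Q$. Applying (1) to a disjunct shows that every minimal pattern is a homomorphic image of a disjunct, which gives (2).

A generic assignment $\sigma$ is an isomorphism from $P$ to $\sigma(P)$ that respects $C$. Hence a subset of $P$ satisfies $Q$ iff its image does. Moreover, every non-empty set of facts has the form $\sigma(P)$: replace its constants outside $C$ by variables. This gives (3). ∎

### 4.2 Pruning a Tree Join

The injective solutions of a tree join may be a tiny fraction of all its solutions. We show that after forbidding a few values locally, the remaining solutions number at most a constant times the injective solutions of the *original* join.

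**Lemma 4.4.** *Let $L$ be a non-empty list of items. Each item $b$ has a set $\mathrm{val}(b)$ of at most $k$ constants and a positive integer weight fitting in $O(1)$ words. Say that $b$ avoids $F$ if $\mathrm{val}(b)\cap F=\emptyset$, and let $W(F)$ be the total weight of the items avoiding $F$. In time $O(|L|)$ one can compute:*

1. *a set $H$ with $|H|\le k$ such that $W(H)\le2W(F)$ whenever $|F|\le k$;*
2. *a data structure that, given $F$ with $|F|\le k$, enumerates the items avoiding $F$ with constant delay.*

*Proof.* (1) Build a search tree whose nodes are sets of constants, with root $\emptyset$. A node $G$ with $|G|<k$ and $W(G)>0$ has a child $G\cup\{v\}$ for each $v$ such that the items avoiding $G$ and containing $v$ weigh at least $W(G)/2k$. There are at most $2k^2$ children, and they are found by scanning $L$. So the tree has constant size. Let $H$ be a node minimizing $W$.

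Given $F$, take an inclusion-maximal node $G\subseteq F$, and suppose that $W(G)>2W(F)$. Then $W(G)>0$ and $G\ne F$, so $|G|<k$. The items avoiding $G$ but not $F$ weigh more than $W(G)/2$. Hence $G\cup\{v\}$ is a child for some $v\in F\setminus G$, contradicting maximality. Thus $W(H)\le W(G)\le2W(F)$.

(2) Write $L=b_1,\dots,b_n$. Let $\mathrm{next}(i,F)$ be the least $j\ge i$ such that $b_j$ avoids $F$, or $n+1$ if there is none. For each $i$, store a tree with root $\emptyset$ in which a node $G$ is labelled by $j=\mathrm{next}(i,G)$. If $|G|<k$ and $j\le n$, its children are the sets $G\cup\{v\}$ with $v\in\mathrm{val}(b_j)$.

To evaluate $\mathrm{next}(i,F)$, descend from the root while keeping $G\subseteq F$. If the current label $j$ is $n+1$, or $b_j$ avoids $F$, then $j$ is the answer. Otherwise move to the child given by some $v\in\mathrm{val}(b_j)\cap F$. This child exists because $v\in F\setminus G$. The descent takes constant time.

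Since $\mathrm{next}(i,G)$ is either $i$ or $\mathrm{next}(i+1,G)$, the trees can be built for $i=n,\dots,1$ in constant time each. ∎

Consider a tree join with root $r$. For a node $t\neq r$ with parent $p$, put $Z_t=B_t\cap B_p$ and $U_t=B_t\setminus B_p$. For a set of solutions, a subscript $b$ selects those that extend the root tuple $b\in\mathcal R_r$.

**Lemma 4.5 (Pruning).** *Let $J$ be a rooted tree join with $\ell+1$ nodes and at most $k$ variables, whose tables contain only injective assignments. In linear time one can compute sets $H_t(a)$ of at most $k$ constants, for $t\ne r$ and assignments $a$ on $Z_t$ (empty unless stored), and a representation of two sets of solutions, the* candidates $\mathsf{Cand}$ *and the* certificates $\mathsf{Cert}$, *such that:*

1. *A solution $\tau$ is a candidate iff $\tau(U_t)\cap H_t(\tau|_{Z_t})=\emptyset$ for all $t\ne r$.*
2. *Certificates are injective, and $|\mathsf{Cand}_b|\le2^\ell|\mathsf{Cert}_b|$ for each root tuple $b$. If $\mathsf{Cand}_b$ is empty, so is $\mathsf{Cert}_b$.*
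3. *Given $b$, both $\mathsf{Cand}_b$ and $\mathsf{Cert}_b$ can be enumerated with constant delay. The number $|\mathsf{Cand}_b|$ is stored. If it is positive, $\mathsf{Cand}_b$ can be sampled uniformly in expected constant time.*

*Proof.* **Construction.** Process the nodes bottom-up. For $b\in\mathcal R_t$, set
$$\mathrm{wt}_t(b)=\prod_{s\text{ child of }t}\nu_s(b|_{Z_s}).$$
For $t\ne r$, let $L_t(a)$ list the tuples $b\in\mathcal R_t$ of positive weight with $b|_{Z_t}=a$, and put $\mathrm{val}(b)=b(U_t)$. Apply Lemma 4.4 to this list, writing $W_{t,a}$ for its weight function. This gives $H_t(a)$, and we set
$$\nu_t(a)=W_{t,a}(H_t(a)).$$
For an empty list, $H_t(a)=\emptyset$ and $\nu_t(a)=0$. Define $\mathsf{Cand}$ by condition (1).

By induction, $\mathrm{wt}_t(b)$ counts the extensions of $b$ to the subtree of $t$ that satisfy the table and the condition in (1) at every node strictly below $t$. So the weights fit in $O(1)$ words, the construction takes linear time, and $|\mathsf{Cand}_b|=\mathrm{wt}_r(b)$.

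**Certificates.** Order the nodes as $t_0=r,t_1,\dots,t_\ell$, with parents before children. By connectivity, the variables of $U_{t_j}$ occur in no earlier bag. Fix a root tuple $b$. Let $\Gamma_0=\{b\}$ if $\mathrm{wt}_r(b)>0$, and $\Gamma_0=\emptyset$ otherwise. For $j\ge1$, let
$$\Gamma_j=\{\tau\cup b' : \tau\in\Gamma_{j-1},\ b'\in L_{t_j}(\tau|_{Z_{t_j}}),\ b'\text{ avoids }\mathrm{range}(\tau)\}.$$
Put $\mathsf{Cert}_b=\Gamma_\ell$. Its elements are injective solutions. They are allowed to use values from the sets $H_t(a)$.

**Counting.** For $\tau\in\Gamma_j$, let $\Phi_j(\tau)$ be the product of $\nu_s(\tau|_{Z_s})$ over the nodes $s$ that are outside $\{t_0,\dots,t_j\}$ and have their parent in this set. Then $\Phi_0(b)=\mathrm{wt}_r(b)$ and $\Phi_\ell=1$.

Take $\tau\in\Gamma_{j-1}$, and write $t=t_j$ and $a=\tau|_{Z_t}$. Let $\rho$ be the product of the factors of $\Phi_{j-1}(\tau)$ other than the one for $t$. Then $\Phi_{j-1}(\tau)=\rho\,\nu_t(a)$ and $\Phi_j(\tau\cup b')=\rho\,\mathrm{wt}_t(b')$. The range of $\tau$ has at most $k$ elements, so Lemma 4.4(1) gives
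$$\sum_{\tau'\in\Gamma_j\text{ extending }\tau}\Phi_j(\tau')=\rho\,W_{t,a}(\mathrm{range}(\tau))\ \ge\ \tfrac12\,\rho\,\nu_t(a)=\tfrac12\,\Phi_{j-1}(\tau).\tag{$*$}$$
Summing over $\tau$ and iterating over $j$ yields $|\Gamma_\ell|\ge2^{-\ell}\,\mathrm{wt}_r(b)$. This proves (2).

**Access.** Listed tuples have positive weight, so by induction $\Phi_j$ is positive on $\Gamma_j$. By $(*)$, every element of $\Gamma_{j-1}$ therefore extends to $\Gamma_j$. A depth-first search using Lemma 4.4(2) meets no dead end, and enumerates $\mathsf{Cert}_b$ with constant delay.

For $\mathsf{Cand}_b$, search instead through the precomputed sublists of $L_t(a)$ that avoid $H_t(a)$. Such a sublist is non-empty whenever the parent tuple has positive weight. To sample, choose $b'$ from the sublist with probability $\mathrm{wt}_t(b')/\nu_t(a)$. These probabilities multiply to $1/\mathrm{wt}_r(b)$ for every candidate. Alias tables (Vose 1991), built in linear time with integer arithmetic, implement each choice exactly in expected constant time. ∎

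### 4.3 Unfolding a Pattern

Fix a minimal pattern $P$, an atom $\alpha\in P$, a disjunct $q$ with a homomorphism $h:q\to P$, and a tree decomposition $(T,(B_t))$ of $q$.

An assignment on $X\subseteq\mathrm{vars}(P)$ is *valid* if it is generic and sends every atom of $P$ whose variables all lie in $X$ to a fact of $D$. Restrictions of embeddings are valid.

**Definition 4.6.** A *state* $\Sigma$ gives, for each node $t$ of $T$, a set $X_t$ with
$$h(B_t)\cap\mathrm{vars}(P)\subseteq X_t\subseteq\mathrm{vars}(P)$$
and a table $\mathcal V_t$ of valid assignments on $X_t$. Its *size* is $\sum_t|\mathcal V_t|$ and its *rank* is $\sum_t|X_t|$. It *admits* an embedding $\sigma$ of $P$ if $\sigma|_{X_t}\in\mathcal V_t$ for all $t$.

A state need not be a tree join, since the nodes containing a variable may be disconnected. We restore connectivity by giving each component its own copy of the variable.

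**Lemma 4.7 (Unfolding).** *From the sets $X_t$ one can compute a minimal pattern $P'$, a tree decomposition $(T,(Y_t))$ of $P'$, and a homomorphism $\pi:P'\to P$, such that:*

1. *$\pi(P')=P$;*
2. *$\pi$ maps each $Y_t$ injectively into $X_t$;*
3. *if $t$ and $p$ are adjacent and $u\in Y_t\setminus Y_p$, then $\pi(u)\notin X_p$.*

*Proof.* Introduce a variable $(x,K)$ for every $x\in\mathrm{vars}(P)$ and every connected component $K$ of $\{t:x\in X_t\}$ in $T$. Let $\pi(x,K)=x$.

Define a map $g$ on the variables $z$ of $q$ as follows. If $h(z)$ is a constant, let $g(z)=h(z)$. Otherwise, the nodes with $z\in B_t$ form a non-empty connected set on which $h(z)\in X_t$. They lie in a single component $K$, and we let $g(z)=(h(z),K)$. Thus $\pi\circ g=h$.

The pattern $g(q)$ satisfies $Q$, so it contains a minimal pattern $P'$. The map $\pi$ is a homomorphism $P'\to P$, and Lemma 4.3(1) gives (1).

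Put $Y_t=\{(x,K)\in\mathrm{vars}(P'):t\in K\}$. Each variable $(x,K)$ occurs exactly on the connected set $K$. Each atom of $P'$ is $g(\beta)$ for an atom $\beta$ covered by some $B_t$, and it is then covered by $Y_t$. So this is a tree decomposition.

A node lies in at most one component for each $x$, which gives (2). For (3), suppose $(x,K)\in Y_t$ and $x\in X_p$. Since $p$ is adjacent to $t$, we have $p\in K$, and hence $(x,K)\in Y_p$. ∎

**The piece of a state.** By (1), there is an atom $\alpha'\in P'$ with $\pi(\alpha')=\alpha$. Root $T$ at a node whose bag covers $\alpha'$. Let $J_\Sigma$ be the tree join with bags $Y_t$ and tables
$$\{b\circ\pi|_{Y_t}: b\in\mathcal V_t\}.$$
Its tuples are generic by (2), so Lemma 4.5 applies. We call the resulting quadruple $(P',\alpha',\mathsf{Cand},\mathsf{Cert})$ the *piece* of $\Sigma$.

If an atom $\beta'\in P'$ is covered by $Y_t$, then $\pi(\beta')$ is an atom of $P$ with variables in $X_t$. By validity, every solution of $J_\Sigma$ is therefore a homomorphism $P'\to D$ with no value in $C$. In particular, **every certificate is an embedding of $P'$**, and its image is a minimal support.

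The next lemma deals with the embeddings of $P$ that are lost in the pruning.

**Lemma 4.8.** *From a state $\Sigma$ one can compute in linear time its piece and at most $k$ successor states. Each successor has rank one greater than $\Sigma$ and at most $k$ times its size. If $\Sigma$ admits $\sigma$, then $\sigma\circ\pi$ is a candidate of the piece, or some successor admits $\sigma$.*

*Proof.* There is one successor for each non-root node $t$, with parent $p$, and each $u\in Y_t\setminus Y_p$. Every variable $u$ arises for at most one $t$, so there are at most $k$ successors.

Let $y=\pi(u)$ and $Z_t=Y_t\cap Y_p$. Lemma 4.7 gives $y\notin X_p$ and $\pi(Z_t)\subseteq X_p$. The successor replaces $X_p$ by $X_p\cup\{y\}$, and replaces $\mathcal V_p$ by the valid assignments in
$$\{\,b\cup\{y\mapsto v\} : b\in\mathcal V_p,\ v\in H_t(b\circ\pi|_{Z_t})\,\}.$$
All other nodes are unchanged. The bounds on rank, size and time follow.

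If $\Sigma$ admits $\sigma$, then $\sigma\circ\pi$ is a solution of $J_\Sigma$. If it is not a candidate, Lemma 4.5(1) provides $t$ and $u$ with $\sigma(\pi(u))\in H_t(\sigma\circ\pi|_{Z_t})$. Taking $b=\sigma|_{X_p}$ and $v=\sigma(y)$ shows that the successor for $(t,u)$ admits $\sigma$. ∎

**Example 4.9.** Let $q$ be the chain with four $R$-atoms, wound around the triangle $P=\{R(x,y),R(y,z),R(z,x)\}$, and let $\alpha=R(x,y)$. Start with the sets $\{x,y\},\{y,z\},\{z,x\},\{x,y\}$ along a path. The unfolding is $q$ itself, and we root it at the first node. Triangles that survive the pruning are found among the candidate walks. For each first edge, these walks number at most eight times the simple four-edge paths starting with that edge.

Suppose instead that a triangle is pruned at the last node. Then its $y$-value is in a short list determined by its $x$-value, and the successor enlarges the third set to $\{z,x,y\}$. Now $g(q)$ is a triangle with a pendant edge, and $P'$ is the triangle. All triangles of this branch are stored explicitly in one table of linear size. △

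### 4.4 Building the Index

For a list of pieces, let $\mathcal C$ be the disjoint union of their candidate sets, and $\mathcal E$ the disjoint union of their certificate sets. For an element $\tau$ of a piece with pattern $P'$ and atom $\alpha'$, call $\tau(P')$ its *image* and $\tau(\alpha')$ its *marked fact*. Let $\mathcal C_f$ and $\mathcal E_f$ consist of the elements with marked fact $f$.

**Proposition 4.10.** *In time $O(N+M)$ one can compute $O(1)$ pieces such that, for integer constants $c,d$ and every fact $f$:*

1. *every member of $\mathsf{MS}(D,f)$ is the image of an element of $\mathcal C_f$;*
2. *the image of every element of $\mathcal E_f$ belongs to $\mathsf{MS}(D,f)$;*
3. *$|\mathcal C_f|\le c\,|\mathcal E_f|$;*
4. *every set of facts is the image of at most $d$ elements of $\mathcal C$ and at most $d$ elements of $\mathcal E$.*

*Proof.* For each minimal pattern $P$ on the list of Lemma 4.3, fix a disjunct $q$ and a homomorphism $h:q\to P$. For each $\alpha\in P$ and each tree join $(T,(B_t),(\mathcal R_t))$ in the cover of $q$, form the initial state
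$$X_t=h(B_t)\cap\mathrm{vars}(P),\qquad \mathcal V_t=\{b\text{ valid on }X_t: b\circ h|_{B_t}\in\mathcal R_t\}.$$
Each tuple of $\mathcal R_t$ determines at most one such $b$, so the state is computed by a scan.

Apply Lemma 4.8 recursively to the initial states and all their successors, and collect the pieces. Ranks never exceed $k|T|$, so the recursion has constant depth. It visits $O(1)$ states, each of size $O(M)$.

For (1), take $S\in\mathsf{MS}(D,f)$. By Lemma 4.3, $S=\sigma(P)$ and $f=\sigma(\alpha)$ for some listed pattern $P$, atom $\alpha$ and embedding $\sigma$. The homomorphism $\sigma\circ h$ solves a tree join in the cover of $q$, so the corresponding initial state admits $\sigma$. Since the recursion is finite, Lemma 4.8 leads to a piece in which $\sigma\circ\pi$ is a candidate. Its image is $\sigma(\pi(P'))=S$, and its marked fact is $\sigma(\pi(\alpha'))=f$.

Item (2) holds because certificates are embeddings of minimal patterns. The root tuple determines the marked fact, so (3) follows by summing Lemma 4.5(2). For (4), an image has at most $k$ constants outside $C$, and an element with that image takes its values among them. Each piece thus contributes at most $k^k$ elements to either count. ∎

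*Proof of Theorem 4.1.* Compute the pieces. Group the root tuples $b$ with $\mathsf{Cand}_b\ne\emptyset$ by marked fact. Build alias tables with weights $|\mathsf{Cand}_b|$ for each group and for their union. By Lemma 4.5, the sets $\mathcal C_f,\mathcal E_f,\mathcal C,\mathcal E$ can now be enumerated with constant delay. The sets $\mathcal C_f$ and $\mathcal C$ can also be counted and sampled uniformly.

**(I1)** Put $n(f)=|\mathcal C_f|$. Proposition 4.10 gives
$$|\mathsf{MS}(D,f)|\le n(f)\le c\,|\mathcal E_f|\le cd\,|\mathsf{MS}(D,f)|.$$
In particular, $f$ is relevant iff $n(f)>0$.

We describe the other operations for $\mathsf{MS}(D,f)$. For $\mathsf{MS}(D)$, use $\mathcal C,\mathcal E$ in place of $\mathcal C_f,\mathcal E_f$. Images have at most $k$ facts, so their minimality can be tested in constant time.

**(I2)** We use a queue, as in the Cheater's Lemma of Carmeli and Kröll (2019). In each round, read the next certificate and up to $c$ further candidates. Append to the queue each of their images that is a minimal support and has not been seen before.

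After $|\mathcal E_f|$ rounds, all candidates have been read by item (3). All of $\mathsf{MS}(D,f)$ has then been queued by item (1), and nothing else has, since every image contains $f$. By items (2) and (4), the first $jd$ rounds queue at least $j$ supports whenever $jd\le|\mathcal E_f|$. We can therefore output one support every $d$ rounds, and output the rest of the queue at the end.

**(I3)** We correct for multiplicities as in Karp and Luby (1983). A *trial* draws a uniform element of $\mathcal C_f$, with image $S$, and fails if $S$ is not minimal. Otherwise it computes the number $\mu(S)\in\{1,\dots,d\}$ of elements of $\mathcal C_f$ with image $S$. This takes constant time: in each piece, test every assignment into $\mathrm{const}(S)$ using Lemma 4.5(1). The trial then accepts $S$ with probability $1/\mu(S)$.

Each member of $\mathsf{MS}(D,f)$ is accepted with probability exactly $1/n(f)$. By (I1), a trial succeeds with probability at least $1/(cd)$. We repeat until one succeeds.

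**(I4)** If $n(f)=0$, return $0$. Otherwise let $V=n(f)\,\omega(|S|)$ when a trial accepts $S$, and $V=0$ when it fails. Then $\mathbb E[V]=\phi(f)$ and
$$0\le V\le cd\cdot\frac{\max_{s\le k}\omega(s)}{\min_{s\le k}\omega(s)}\cdot\phi(f).$$
By Hoeffding's inequality, the mean of $O(\varepsilon^{-2}\log(2/\delta))$ independent trials is an estimate as required. For $|\mathsf{MS}(D)|$, take $\omega=1$. ∎

### 4.5 Queries with Answer Variables

One index can explain all the answers of a query. An acyclic CQ $q(\mathbf x)$ is *free-connex* if it stays acyclic when an atom on its answer variables $\mathbf x$ is added.

**Corollary 4.11.** *Let $q(\mathbf x)$ be a free-connex acyclic CQ. After $O(N+|q(D)|)$ preprocessing, for any given answer $\mathbf a$, the minimal supports of $q(\mathbf a)$ can be enumerated with constant delay and sampled uniformly in expected constant time.*

*Proof.* The answers can be computed within this time (Bagan, Durand, and Grandjean 2007). Store them in a fresh relation $\mathit{Ans}$, and apply Corollary 4.2 to the Boolean acyclic CQ $q\wedge\mathit{Ans}(\mathbf x)$. Each of its minimal supports has exactly one $\mathit{Ans}$-fact. Those containing $\mathit{Ans}(\mathbf a)$ are the minimal supports of $q(\mathbf a)$ with this fact added. ∎

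## 5 Dichotomies

**Theorem 5.1.** *Assume sHyperclique. For a fixed UCQ $Q$, the following are equivalent:*

1. *$\mathrm{red}(Q)$ is acyclic;*
2. *$Q$ can be evaluated in linear time;*
3. *the set of relevant facts can be computed in linear time;*
4. *the minimal supports can be enumerated with constant delay after linear preprocessing.*

**Theorem 5.2.** *Let $\mathcal Q$ be a recursively enumerable class of UCQs. Assume ETH, or assume that $\mathcal Q$ has bounded arity and FPT ≠ W[1]. The following are equivalent:*

1. *the reduced forms of the queries in $\mathcal Q$ have bounded submodular width (for bounded arity, equivalently, bounded treewidth);*
2. *evaluation for $\mathcal Q$ is fixed-parameter tractable;*
3. *relevance for $\mathcal Q$ is fixed-parameter tractable;*
4. *support indexes for $\mathcal Q$ can be built in fixed-parameter tractable time.*

We use three known lower bounds for evaluating self-join-free CQs.

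- Under sHyperclique, no cyclic one can be evaluated in linear time (Brault-Baron 2013; see Carmeli and Segoufin 2023, Theorem 2).
- Evaluation is W[1]-hard for recursively enumerable classes of bounded arity and unbounded treewidth (Grohe 2007).
- Under ETH, evaluation is not fixed-parameter tractable for recursively enumerable classes of unbounded submodular width (Marx 2013).

They transfer by the standard tagging argument (see Carmeli and Segoufin 2023), which we spell out to cover unions and constants. Let $q^\circ$ be the self-join-free CQ with an atom $R_\beta(\mathrm{vars}(\beta))$ for each non-ground atom $\beta$ of $q$.

**Lemma 5.3.** *If $q\in\mathrm{red}(Q)$, then evaluating $q^\circ$ reduces in linear time to evaluating $Q$. The database produced maps homomorphically to $q$, fixing the constants of $q$.*

*Proof.* Given a database $D^\circ$, let $D$ contain the ground atoms of $q$. For each non-ground atom $\beta$ and each tuple $b$ of $R_\beta$, add the fact obtained from $\beta$ by replacing each variable $x$ by a fresh constant $(x,b(x))$. The map $\theta:(x,v)\mapsto x$ sends this fact to $\beta$. If $D^\circ\models q^\circ$, then clearly $D\models q$.

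Conversely, let $g:q'\to D$ with $q'\in\mathrm{red}(Q)$. Then $\theta\circ g$ maps $q'$ to $q$, so $q'=q$ and $\theta\circ g$ is an automorphism. After composing $g$ with its inverse, we have $g(x)=(x,b(x))$ for some assignment $b$. Each fact $g(\beta)$ has $\theta$-image $\beta$, so it was created from $\beta$. Hence $b$ satisfies $q^\circ$ in $D^\circ$. ∎

*Proof of Theorem 5.1.* Corollary 4.2 shows that (1) implies (3) and (4). Each of these implies (2). Lemma 5.3 and the first lower bound show that (2) implies (1). ∎

*Proof of Theorem 5.2.* Corollary 4.2 gives (1) ⇒ (4), because $\log^{e}N\le e^eN$ for every positive integer $e$. The implication (4) ⇒ (3) is immediate, and testing every fact gives (3) ⇒ (2).

Suppose that (1) fails. The queries $q^\circ$ with $q\in\mathrm{red}(Q)$ and $Q\in\mathcal Q$ form a recursively enumerable class of unbounded width. Given one of them, we can find a corresponding $Q$ by enumerating $\mathcal Q$, in time independent of the data. Lemma 5.3 is then a parameterized reduction, and the second or third lower bound shows that (2) fails. ∎

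## 6 Minimal Supports for Ontology-Mediated Queries

A *basic concept* is a concept name or has the form $\exists R$ or $\exists R^-$. By a *Horn DL-Lite* TBox $\mathcal T$ we mean a finite set of positive or negative role inclusions, and of inclusions $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$ or $B_1\sqcap\dots\sqcap B_n\sqsubseteq\neg B$ between basic concepts, with $n\ge1$. This language contains $\mathsf{DL\text{-}Lite}_{\mathcal R}$ and $\mathsf{DL\text{-}Lite}_{\mathsf{Horn}}$.

An ontology-mediated query (OMQ) is a pair $Q=(\mathcal T,q)$ with $q$ a CQ, and $\mathcal A\models Q$ means $(\mathcal A,\mathcal T)\models q$. Following Bienvenu, Figueira, and Lafourcade (2026), we consider only ABoxes $\mathcal A$ consistent with $\mathcal T$, and supports are subsets of the ABox. The parameter includes both $\mathcal T$ and $q$.

**Theorem 6.1.** *Consider Horn DL-Lite OMQs $(\mathcal T,q)$ over consistent ABoxes of size $N$.*

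1. *A support index can be built in time $O(N)$ if $q$ is acyclic, and in time $O(N^{w+1})$ if $q$ has treewidth at most $w$.*
2. *Assume FPT ≠ W[1]. For a recursively enumerable class of such OMQs, relevance is fixed-parameter tractable iff evaluation is, iff support indexes can be built in fixed-parameter tractable time.*

We need a rewriting that does not increase treewidth. The idea is that of tree-witness rewritings (see Bienvenu et al. 2018), and we include a proof for completeness.

Recall that $q$ is entailed iff it maps into the canonical model. This model consists of the constants of $\mathcal A$ with a tree of anonymous elements below each. The concept names holding at a constant, and the tree below it, depend only on $\mathcal T$ and the basic concepts directly asserted at that constant. A role fact between constants holds iff it follows from a single ABox fact by role inclusions.

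**Lemma 6.2.** *From a Horn DL-Lite OMQ $Q=(\mathcal T,q)$ one can compute a UCQ $Q^*$ that agrees with $Q$ on consistent ABoxes. Its disjuncts have treewidth at most $\max(1,\mathrm{tw}(q))$ and, read as ABoxes, are consistent with $\mathcal T$.*

*Proof.* Let $s$ be the number of relation names in $Q$; facts over other names can be ignored. Consider all CQs over the names and constants of $Q$ that have at most $(1+4s)|q|$ atoms and obey the treewidth bound. Let $Q^*$ consist of those which, read as ABoxes, are consistent and entail $Q$. This set is computable up to renaming. Entailment is preserved by homomorphisms fixing the constants of $Q$, so $\mathcal A\models Q^*$ implies $\mathcal A\models Q$.

Conversely, let $h$ map $q$ into the canonical model of a consistent $\mathcal A$. The *root* of a term $x$ is the constant at or below which $h(x)$ lies. Link two terms if they share an atom and at least one of them has an anonymous image. Let $[x]$ be the connected component of $x$ under links. All terms of a component have the same root, so a component contains at most one constant. Name each component by that constant if there is one, and by a fresh variable otherwise. Build a CQ $q'$ as follows.

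- For each atom $R(x,y)$ of $q$ mapped to constants, take the ABox fact that implies its image. Copy this fact onto $[x],[y]$, oriented so that it implies $R([x],[y])$.
- For each component $z$ and each basic concept asserted at its root, add the corresponding atom $A(z)$, $R(z,v)$ or $R(v,z)$, with $v$ fresh.

The query $q'$ meets the size bound. It maps into $\mathcal A$, so it is consistent. Each component carries the same asserted basic concepts as its root, and therefore generates an isomorphic tree. Sending $x$ to the copy of $h(x)$ at or below $[x]$ shows that $q'$ entails $Q$.

Finally, the graph on the variables of $q'$ is obtained from that of $q$ by deletions, contractions of connected sets, and additions of pendant or isolated vertices. So the treewidth bound holds, $q'\in Q^*$, and $\mathcal A\models Q^*$. ∎

*Proof of Theorem 6.1.* Subsets of a consistent ABox are consistent, so $Q$ and $Q^*$ have the same minimal supports in it. Over unary and binary relations, a CQ is acyclic iff its treewidth is at most one, and fractional hypertree width is at most treewidth plus one. Thus (1) follows from Corollary 4.2.

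For (2), apply the proof of Theorem 5.2 to the class of rewritings $Q^*$. The databases produced by Lemma 5.3 map into a consistent disjunct, so they are themselves consistent. ∎

## 7 Conclusion and Discussion

For UCQs, the standard width-based bounds for evaluation also suffice to find all relevant facts and to enumerate, sample and approximately count minimal supports. Bounds on self-join width or interaction width matter for polynomial time in combined complexity, but they are not needed for fixed-parameter tractability or for linear time in the data.

**Combined Complexity.** We do not classify the classes for which relevance is polynomial in combined complexity. We have also made no attempt to optimize the dependence on the query. Determining that dependence is the main step towards a practical algorithm.

**Inconsistent Data.** The minimal inconsistent subsets of a database under denial constraints without built-in predicates are the minimal supports of a UCQ. The irrelevant facts form the intersection of all subset repairs. For a fixed set of acyclic constraints of this kind, Corollary 4.2 computes that intersection in linear time. Proposition 3.2(3) shows that inequalities cannot be allowed in general, unless FPT = W[1].

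**Other Scores.** Our scores have weights that depend only on the size of a support, and we allow no exogenous facts. The drastic Shapley value is therefore not covered. We also leave open whether the estimates in (I4) can be obtained deterministically in linear time. The deterministic estimates in (I1) are accurate only up to a query-dependent factor.

**Algebraic Algorithms.** Some cyclic queries can be evaluated faster with matrix multiplication, which does not produce tree covers. It is open whether all relevant facts can always be computed within those bounds.
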